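\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\nm}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Which Features Can Be Clustered in the\\ Heterogeneous Block Covariance Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}
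\maketitle

\begin{abstract}
The heterogeneous block covariance model (HBCM) groups $P$ features into $K$ communities through their covariances, and gives each feature its own signed loading and noise variance. Its existing theory covers fixed $K$, strong signals and a modified version of the variational objective used in practice. We determine which features can be clustered from $N$ samples when $K$ grows and the signals are of critical order. Define the core as the set $S$ that maximizes $-\frac N2\log\det\mathbf R_{SS}-|S|\log K$, where $\mathbf R$ is the population correlation matrix after removal of a possible common factor. Up to an arbitrarily small relative change in $N$, no method labels more than $o(P)$ features outside the core, even when all parameters are known. The global maximizer of the variational objective labels all but $o(P)$ features inside it, with the parameters and $K$ unknown. For equicorrelated communities, we obtain the exact limit of the optimal misclassification rate as a one-dimensional maximization. Because of the heterogeneity, this limit can lie strictly between zero and one.
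\end{abstract}

\section{Introduction}

Feature clustering looks for groups of variables that move together, such as co-expressed genes or stocks in one sector. Members of a group seldom respond to it equally. Some follow it closely, some move against it, and many are dominated by noise. With many groups and a limited sample, one cannot expect to label every feature. The natural questions are which features can be labeled, and whether the method in use labels them.

\citet{li2024} introduced the heterogeneous block covariance model (HBCM) for such data and fitted it by a variational expectation-maximization (EM) algorithm. They proved label consistency for fixed $K$ and for a modified objective, in which the noise variances are omitted and the loadings are replaced by moment estimates. Their theorem needs certain signed averages of the loadings to stay away from zero, which fails for the centered normal loadings in their first simulation. They name a growing number of communities, and a justified choice of that number, as open problems.

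For block covariance models with equal loadings, \citet{bunea2020} found the exact recovery thresholds up to constants, and \citet{bing2020} treated signs and overlapping groups. Sharp error exponents are known for degree-corrected networks \citep{gao2018} and for Gaussian mixtures \citep{ndaoud2022,chen2026}. These results concern signals strong enough for the error to vanish. In particular, \citet{chen2026} let $K$ grow but need a squared effective signal much larger than $K$, whereas the transition studied here occurs at order $\log K$. \citet{even2024} identified this order for Gaussian mixtures up to constants. Exact asymptotic formulas are available for fixed rank and known priors \citep{miolane2017}. For mixtures with many components, the threshold constant was predicted by \citet{lesieur2016} and conjectured by \citet{banks2018}, and \citet{romanov2022} related the estimation of the centers to channel capacity. Optimality properties of variational methods have been established for stochastic block models with fixed $K$ \citep{bickel2013,liu2026}.

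Homogeneous problems with a large label entropy often have an all-or-nothing transition \citep{nilesweed2020}. Two recent works describe what happens when only part of a structure is recoverable, and they are the closest to ours in spirit. \citet{lee2025} show that a planted subgraph is recovered in layers, starting from its densest part. \citet{wang2026} use a multivariate information measure to determine which of a fixed number of shuffled databases can be matched. In both characterizations the law of the planted structure is known. The HBCM has two unknown parameters per feature in addition to an unknown $K\times K$ matrix, and its objective rewards fitting noise with any of them.

This paper makes three contributions. First, we define a set of features, the core, by balancing total correlation against label entropy, and prove that features outside it cannot be labeled (Theorem~\ref{thm:converse}). Second, we prove that the variational objective of \citet{li2024}, maximized over all of its parameters, recovers the core (Theorem~\ref{thm:achieve}). Thus neither the mean-field approximation nor the unknown parameters cost anything to first order. The number of communities can be unknown and as large as order $\sqrt P$, and the ratio $N/P$ may tend to zero or, without a common factor, to infinity. Third, for equicorrelated communities we compute the limit of the optimal misclassification rate, and estimate $K$ with vanishing relative error whenever a positive fraction of the labels is recoverable (Theorem~\ref{thm:risk}). The main device is an erasure argument: the likelihood of a candidate labeling barely changes when we delete the signal from the features that it scrambles.

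\section{Methodology}
\subsection{Model description}

We observe an $N\times P$ matrix $X$ with entries
\begin{equation}\label{eq:model}
X_{ij}=\lambda_j\alpha_{ic_j}+\sigma_jZ_{ij}.
\end{equation}
The labels $c_j\in[K]=\{1,\dots,K\}$ have distribution $\pi$, the vectors $\alpha_i$ have distribution $N(0,\Omega)$, and the $Z_{ij}$ are standard normal. All these variables are independent. We write $\Phi=(\pi,\Omega,\lambda,\sigma^2)$ and mark the true parameters and labels with a star. Set
\[
s_j=\Big(\frac{\lambda_j^*}{\sigma_j^*}\Big)^2,\qquad
s_0=\frac{\log K}{N}+\sqrt{\frac{K\log K}{NP}},\qquad
x=\frac{P\log K}{NK}.
\]
Here $s_j$ is the strength of feature $j$, $s_0$ is the order of strength at which the transition occurs, and $x$ is the relevant aspect ratio. Limits are taken along sequences that satisfy the following conditions with a fixed constant $C_0$.

\begin{condition}\label{c1}
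$K\to\infty$, $K^2\le C_0P$, $N\ge K\log K$ and $\log(P)/N\to0$.
\end{condition}

\begin{condition}\label{c2}
$C_0^{-1}\le K\pi_l^*\le C_0$ for all $l$. Moreover, $\Omega^*=\Omega_0+\beta\mathbf 1\mathbf 1^\top$, where the eigenvalues of $\Omega_0$ lie in $[C_0^{-1},C_0]$ and $0\le\beta\le C_0$. If $\beta>0$, then $N\le C_0P$.
\end{condition}

\begin{condition}\label{c3}
$P^{-1}\sum_{j=1}^P(s_j/s_0)^4\le C_0$ and $\max_js_j\to0$.
\end{condition}

The term $\beta\mathbf 1\mathbf 1^\top$ represents a factor common to all communities, as in the simulations of \citet{li2024}. Condition~\ref{c3} places the signals at or below the critical order. It imposes no lower bound on the loadings and no restriction on their signs.

\subsection{Variational estimator}

For a working model with $k$ labels, the objective of \citet{li2024} is
\begin{equation}\label{eq:J}
J(q_1,q_2,\Phi)=\E_{q_1\times q_2}\big[\log p(X,c,\alpha\mid\Phi)-\log q_1(c)-\log q_2(\alpha)\big],
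\end{equation}
where $p$ is the joint density under \eqref{eq:model}, with its normalizing constants, and $q_1=\prod_jq_{1j}$. We allow any probability vector $\pi$, any positive definite $\Omega$ and any $\lambda\in\mathbb R^P$. The only constraint is a safeguard against degenerate variances, as is customary in factor analysis:
\[
\kappa v_j\le\sigma_j^2\le v_j/\kappa,\qquad v_j=N^{-1}\textstyle\sum_iX_{ij}^2,
\]
with an arbitrary fixed $\kappa\in(0,1)$. Let $J_k$ be the supremum of \eqref{eq:J}. It is nondecreasing in $k$, since a label may be left unused. The \emph{variational fit with $k$ labels} is any feasible point with $J\ge J_k-P$. The estimated label $\hat c_j$ is a mode of $q_{1j}$.

When $K$ is unknown, we suppose that a crude bound $\bar K$ is given, with $K\le\bar K\le K^{C_0}$ and $\bar K^2\le C_0P$. We then use
\begin{equation}\label{eq:Khat}
\hat K=\min\Big\{k:\ J_k\ge J_{\bar K}-\frac{P\log\bar K}{\log\log\bar K}\Big\}.
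\end{equation}
Our results apply to every \emph{near-maximizer}. By this we mean a data-dependent feasible point that has at most $K$ labels with probability tending to one and satisfies $J\ge J_K-o_p(P\log K)$.

\section{Theory}
\subsection{The core}\label{sec:core}

Let $\mathbf R$ be the correlation matrix of a row of $X$ given $c^*$, computed with $\Omega_0$ in place of $\Omega^*$. The total correlation of a set $S\subseteq[P]$ is $\cT(S)=-\frac12\log\det\mathbf R_{SS}$, with $\cT(\emptyset)=0$.

\begin{definition}[Core]
For $\gamma>0$, let
\[
F_\gamma(S)=N\cT(S)-\gamma|S|\log K.
\]
The core $S_\gamma$ at level $\gamma$ is the largest maximizer of $F_\gamma$. We write $F=F_1$ and $F^*=\max_SF(S)$.
\end{definition}

The first term of $F$ measures the dependence among the features in $S$, and the second is the cost of describing their labels. Changing $\gamma$ amounts to replacing $N$ by $N/\gamma$. The core is unchanged when columns are rescaled or their signs are reversed.

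\begin{proposition}\label{prop:core}
The sets $S_\gamma$ are well defined and shrink as $\gamma$ increases. For all $S\subseteq[P]$ and $\delta\in(0,1)$,
\[
F^*-F(S)\ \ge\ \delta\log K\cdot\max\big\{|S_{1+\delta}\setminus S|,\ |S\setminus S_{1-\delta}|\big\}.
\]
\end{proposition}

\subsection{Asymptotic properties}\label{sec:asym}

Conditions~\ref{c1}--\ref{c3} are assumed throughout. We begin with the maximum of the objective. The baseline $J_0$ below is defined in \eqref{eq:J0}. When $\beta=0$, it is the log-density of $X$ under independent $N(0,\sigma_j^{*2})$ entries.

\begin{proposition}\label{prop:value}
There is a constant $C$ such that, with probability tending to one,
\[
\max_{K\le k\le\bar K}|J_k-J_0-F^*|\le CP(\log K)^{2/3}.
\]
In particular, the variational fits with $K$ labels and with $\hat K$ labels are both near-maximizers.
\end{proposition}

For $\hat c\in[K]^P$, count the correctly labeled features in a set $S$ by
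\[
\acc(\hat c;S)=\max_{g:[K]\to[K]}\big|\{j\in S:\ g(\hat c_j)=c_j^*\}\big|.
\]
We do not require $g$ to be one-to-one. For general $\Omega_0$, whole communities can fall outside the core, and the spare labels may then subdivide other communities. Theorem~\ref{thm:risk} will use the usual loss based on permutations. The next two theorems are our main result.

\begin{theorem}\label{thm:converse}
For every fixed $\delta\in(0,1)$,
\[
\sup_{\hat c}\ \E\,\acc\big(\hat c;[P]\setminus S_{1-\delta}\big)=o(P),
\]
where the supremum is over all estimators with values in $[K]^P$, including those that use $\Phi^*$.
\end{theorem}

\begin{theorem}\label{thm:achieve}
For every fixed $\delta\in(0,1)$, the labels $\hat c$ of any near-maximizer satisfy
\[
\acc(\hat c;S_{1+\delta})=|S_{1+\delta}|-o_p(P).
\]
\end{theorem}

The form of \eqref{eq:J} suggests why it finds the core. A fit can commit to a label for feature $j$ and pay about $\log K$. It can also set $\lambda_j=0$ and $q_{1j}=\pi$ and pay nothing. Choosing between these options for all features maximizes $F$. The proof shows that no other use of the parameters does appreciably better.

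The core can also be estimated, so that one knows which labels to trust. Let $D_j=\KL(q_{1j}\|\pi)$.

\begin{proposition}\label{prop:select}
Take a feasible point with $K$ labels that maximizes $J-\sum_jD_j/\log\log K$ to within $P$, and let $\hat S=\{j:D_j\ge\frac12\log K\}$. This point is a near-maximizer, and for every fixed $\delta\in(0,1)$,
\[
|\hat S\,\triangle\,S_{1+\delta}|\le2|S_1\setminus S_{1+\delta}|+o_p(P).
\]
\end{proposition}

Finally, we compute the optimal error for equicorrelated communities. Let $\err(\hat c)$ be the proportion of mislabeled features, minimized over permutations of $[K]$. For $0<x<\infty$ and $y\ge0$, define
\[
h_x(y)=\frac{(x+\sqrt x)y-\log\{1+(x+\sqrt x)y\}}{2x},
\]
with limits $h_0(y)=y^2/4$ and $h_\infty(y)=y/2$.

\begin{theorem}\label{thm:risk}
Suppose that $\pi^*$ is uniform, $\Omega_0=I$ and $x\to x_0\in[0,\infty]$. Suppose also that the empirical distribution of the ratios $s_j/s_0$ converges weakly to $\nu$. Let $\mu(u)$ be the integral of the quantile function of $\nu$ over $[1-u,1]$, and assume that
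\[
f(u)=h_{x_0}(\mu(u))-u
\]
has a unique maximizer $u^*$ on $[0,1]$. Then:
\begin{enumerate}
\item[(a)] $\inf_{\hat c}\E\,\err(\hat c)\to1-u^*$, where the estimators may use $\Phi^*$;
\item[(b)] $\err(\hat c)\to1-u^*$ in probability for the labels of any near-maximizer;
\item[(c)] if $u^*>0$, then $\hat K/K\to1$ in probability;
\item[(d)] the set in Proposition~\ref{prop:select} satisfies $|\hat S\,\triangle\,S_1|=o_p(P)$.
\end{enumerate}
\end{theorem}

\section{Examples}

We evaluate Theorem~\ref{thm:risk} for two distributions $\nu$ with mean $\bar w$. With equal strengths, $f$ is convex, so the limiting error drops from one to zero at $h_{x_0}(\bar w)=1$. For $x_0=0$, the critical strength is $2\sqrt{K\log K/(NP)}$. This agrees with the constant predicted for Gaussian mixtures by \citet{lesieur2016} and \citet{banks2018}.

Unequal strengths give a different picture. If $x_0=\infty$, each feature has its own threshold $Ns_j=2\log K$. If $x_0<\infty$, features can be recovered only together. Indeed, $\mu(u)=O(u^{3/4})$ by Condition~\ref{c3} and $h_{x_0}(y)=O(y^2)$, so $f(u)<0$ for small $u>0$. As the strengths are scaled up, $u^*$ must therefore leave zero by a jump.

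For centered normal loadings and equal noise variances, $\nu$ is the law of $\bar w\zeta^2$ with $\zeta$ standard normal. If $u=\Prob(|\zeta|>z)$ and $\varphi$ is the normal density, then $\mu(u)=\bar w\{u+2z\varphi(z)\}$. For $x_0=0$, recovery begins at
\[
\bar w=\min_{z>0}\frac{2\sqrt u}{u+2z\varphi(z)}\approx1.38,
\]
where the strongest $21\%$ of the features become recoverable at once. Table~\ref{tab} gives further values. Heterogeneity brings the onset of recovery below the homogeneous threshold $\bar w=2$, and leaves a positive error at every finite $\bar w$.

\begin{table}[h]
\centering
\begin{tabular}{|l|cccc|}
\hline
Mean strength $\bar w$ & 1 & 1.5 & 4 & 16\\
\hline
Equal strengths, $x_0=0$ or $\infty$ & 1 & 1 & 0 & 0\\
Normal loadings, $x_0=0$ & 1 & 0.72 & 0.28 & 0.07\\
Normal loadings, $x_0=\infty$ & 0.84 & 0.75 & 0.52 & 0.28\\
\hline
\end{tabular}
\caption{The limiting optimal error $1-u^*$, evaluated from the formula in Theorem~\ref{thm:risk}.}\label{tab}
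\end{table}

\section{Discussion}

We have shown that one maximization over subsets determines the recoverable features of the HBCM when the number of communities grows. The variational objective recovers these features without knowledge of the parameters, and a small extra penalty identifies them.

Several questions remain. Our guarantees concern points near the global maximum, and we do not claim that the EM iterations reach one. The low-degree bounds of \citet{even2024} for Gaussian mixtures suggest that this is computationally hard in part of our range. Our error terms decay only as powers of $\log K$, so the limits need not be accurate for small $K$. The estimate $\hat K$ is shown to be consistent in ratio, which is weaker than exact selection. Lastly, we allow only one common factor. Several strong factors could reveal a coarse group of communities without revealing the label, and a description of that case would presumably need a hierarchy of cores.

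\section*{Supplemental Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs in Section \ref{sec:core}}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
The argument is standard for supermodular functions \citep{topkis1978}. Gaussian entropy is submodular, so
\[
F_\gamma(S\cup S')+F_\gamma(S\cap S')\ge F_\gamma(S)+F_\gamma(S').
\]
Hence a union of maximizers is a maximizer, and $S_\gamma$ is well defined. By the optimality of $S_{1+\delta}$ and $S_{1-\delta}$,
\begin{align*}
F(S\cup S_{1+\delta})-F(S)&\ge F(S_{1+\delta})-F(S\cap S_{1+\delta})\ge\delta|S_{1+\delta}\setminus S|\log K,\\
F(S\cap S_{1-\delta})-F(S)&\ge F(S_{1-\delta})-F(S\cup S_{1-\delta})\ge\delta|S\setminus S_{1-\delta}|\log K.
\end{align*}
The first line, with levels $\gamma<\gamma'$ in place of $1<1+\delta$ and with $S=S_\gamma$, gives $S_{\gamma'}\subseteq S_\gamma$.
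\end{proof}

\section{Proofs in Section \ref{sec:asym}}

\subsection{Notation and basic bounds}

Dividing column $j$ by $\sigma_j^*$ shifts $J$ by a constant and leaves $\mathbf R$ unchanged, so we take $\sigma_j^*=1$. The letters $C$ and $a$ denote large and small positive constants that depend only on $C_0$ and $\kappa$. We abbreviate ``with probability tending to one'' as w.h.p. Put
\[
m=\frac PK,\quad L=P\log K,\quad \rho^2=\frac LN=Kx,\quad \tau=ms_0=x+\sqrt x,\quad \theta=\frac{\tau}{1+\tau}.
\]
Our error terms are $r_0=P\log\log K$ and $r=L(\log K)^{-1/3}$. Direct calculation and Conditions~\ref{c1} and~\ref{c3} give, for $s=(s_1,\dots,s_P)$,
\begin{equation}\label{eq:scales}
\begin{gathered}
\tau\min(K,\sqrt K\rho)\le2\rho^2,\qquad \rho^2\le K\tau\theta\le2\rho^2,\\
\|s\|_2\le C\sqrt Ps_0\le C\rho/\sqrt K,\qquad \max_js_j\le CP^{1/4}s_0\le C\tau/\sqrt K.
\end{gathered}
\end{equation}
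Let $G_l=\{j:c_j^*=l\}$ and $t(S)=\sum_{j\in S}s_j$. By Chernoff's bound, with probability at least $1-2Ke^{-a\sqrt K}$,
\begin{equation}\label{eq:regular}
|G_l|\le Cm\quad\text{and}\quad t(G_l)\le C\tau\qquad\text{for all }l.
\end{equation}
Unless stated otherwise, we condition on labels $c^*$ that satisfy \eqref{eq:regular}. All bounds are uniform over such labels.

\paragraph{Erased data.}
Let $\Lambda_S$ be the $P\times K$ matrix with entries $\lambda_j^*1(j\in S\cap G_l)$. Let $A$ be an $N\times K$ matrix with independent $N(0,\Omega_0)$ rows, and define
\[
Y_S=A\Lambda_S^\top,\qquad W_S=Y_S+Z,\qquad W=W_{[P]}.
\]
Thus $W_S$ is $W$ with the signal erased outside $S$. We can write $X=W+\xi b^\top$, where $b=\sqrt\beta\lambda^*$ and $\xi\sim N(0,I_N)$ is independent of everything else. The rows of $W_S$ have covariance $\Sigma_S=I+\Lambda_S\Omega_0\Lambda_S^\top$.

For a symmetric $H\prec I$, let $p_H$ be the density of a matrix with $N$ independent $N(0,(I-H)^{-1})$ rows. Then
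\[
\ell(H;w):=\log\frac{p_H(w)}{p_0(w)}=\tfrac12\langle w^\top w-NI,H\rangle-N\psi(H),\qquad
\psi(H)=-\tfrac12\{\tr H+\log\det(I-H)\}.
\]
The baseline in Proposition~\ref{prop:value} is
\begin{equation}\label{eq:J0}
J_0=\log p_0(W)-\tfrac N2\log(1+\|b\|^2).
\end{equation}
We write $\|\cdot\|$ for the operator norm and use the norm $\nm H=\max(\|H\|,\|H\|_F/\rho)$. The matrix $H_S=I-\Sigma_S^{-1}$ has rank at most $K$ and eigenvalues in $[0,C\theta]$, so $\nm{H_S}\le C$.

Let $\cD_S(H)=\KL(p_{H_S}\|p_H)$ and $\cI(S)=\cD_S(0)$, so that $\E\,\ell(H;W_S)=\cI(S)-\cD_S(H)$. With $T=\Lambda_S^\top\Lambda_S$, a diagonal matrix,
\[
\cI(S)=\tfrac N2\{\tr(\Omega_0T)-\log\det(I+\Omega_0T)\}.
\]
Its derivative in $T_{ll}$ is $\frac N2[\Omega_0-(\Omega_0^{-1}+T)^{-1}]_{ll}\in[0,CN\theta]$. Also $|\cI(S)-N\cT(S)|\le CN\|s\|_2^2\le CL/K$, because $0\le y-\log(1+y)\le y^2$ for $y\ge0$. Consequently,
\begin{equation}\label{eq:lip}
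F(S)-F(S')\le CL\Big\{\frac{t(S\setminus S')}{K\tau}+\frac1K\Big\}\qquad\text{for }S'\subseteq S.
\end{equation}

\paragraph{Concentration.}
W.h.p., $\|A^\top A-N\Omega_0\|\le C\sqrt{NK}$ \citep[Theorem 4.6.1]{vershynin2018}, and then $\|A\|^2\le CN$. Call this event $\mathcal A$. If $\nm H\le1$, the nuclear norm of $\Lambda_S^\top H\Lambda_S$ is at most $C\tau\min(K,\sqrt K\rho)\le C\rho^2$. Applying this to $H$ and $H^2$, we find on $\mathcal A$ that
\begin{equation}\label{eq:signal}
|\langle Y_S^\top Y_S,H\rangle|+\|Y_SH\|_F^2\le CL,\qquad
|\langle Y_S^\top Y_S-\E Y_S^\top Y_S,H\rangle|\le CL\sqrt{K/N}.
\end{equation}
The remaining part of $\langle W_S^\top W_S-NI,H\rangle$ is a linear plus a quadratic form in $Z$. For fixed $S$ and $\nm H\le1$, the Gaussian and Bernstein tail bounds give, on $\mathcal A$,
\begin{equation}\label{eq:noise}
\Prob\Big(\big|2\langle Y_SH,Z\rangle+\langle Z^\top Z-NI,H\rangle\big|>C(\sqrt{Ly}+y)\,\Big|\,A\Big)\le4e^{-y}.
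\end{equation}
Take $y$ of order $r_0$. For any deterministic family of at most $e^{Cr_0}$ pairs $(S,H)$ with $H\prec I$ and $\nm H\le C$, it follows that w.h.p.
\begin{equation}\label{eq:lln}
|\ell(H;W_S)-N\cT(S)+\cD_S(H)|\le Cr\quad\text{for every pair in the family.}
\end{equation}
This applies in particular to the $2^P$ pairs $(S,H_S)$. Note that $\ell(H;W_S)=\ell(H;W)$ whenever $H$ is supported on $S\times S$.

\subsection{Discretization of the parameters}

A labeling $c\in[\bar K]^P$ has classes $E_k=\{j:c_j=k\}$. Call a symmetric matrix \emph{$c$-structured} if its range lies in the span of some vectors $u_1,\dots,u_{\bar K}$, with $u_k$ supported on $E_k$. Let $\cK_c$ be the cone of sums of a diagonal and a $c$-structured matrix. Let $\cH_c\subset\cK_c$ consist of the matrices $H\prec I$ of the form
\[
H=I-D^{-1}+M,
\]
where $D$ is diagonal with entries in $[\kappa/2,2/\kappa]$ and $M\succeq0$ is $c$-structured. Equivalently, $(I-H)^{-1}=D+\Gamma$ with $\Gamma\succeq0$ $c$-structured, since $M=D^{-1}\Gamma(D+\Gamma)^{-1}$.

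The first description shows that $\cH_c$ is closed under multiplication by scalars in $[0,1]$. The second shows that it is closed under marginalization: for $H\in\cH_c$, there is $H^{(S)}\in\cH_c$ under which the columns in $S$ have the same joint law as under $p_H$, and the other columns are independent standard normal. Let $\cH_{c,S}$ be the set of elements of $\cH_c$ supported on $S\times S$. It contains $H^{(S)}$ and depends on $c$ only through the restriction $c_S$. Define
\[
\hat\ell(c)=\sup_{H\in\cH_c}\ell(H;W).
\]

\begin{lemma}\label{lem:cover}
Every $H\in\cK_c$ can be written as $\Delta+VBV^\top$, with $\Delta$ diagonal, $\nm\Delta\le2\nm H$ and $\nm B\le3\nm H$. The columns of $V$ are orthonormal. Each nonempty class contributes one coordinate vector and at most one further column, supported on the rest of the class. Moreover, for $\eta\in(0,1)$, every subset of $\{H\in\cK_c:\nm H\le1\}$ contains an $\eta$-net of size at most $(C/\eta)^{CP}$.
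\end{lemma}

\begin{proof}
Let $M$ be the structured part of $H$, and let $j_k\in E_k$ index an entry of $u_k$ with the largest absolute value. Obtain $M'$ from $M$ by setting the entries $(j_k,j_k)$ to zero. The block of $M$ on $E_k$ is a multiple of $u_ku_k^\top$. Hence $|M'_{jj}|\le|M_{jj_k}|=|H_{jj_k}|$ for $j\in E_k\setminus\{j_k\}$, and the diagonal of $M'$ has norm at most $\nm H$. Off the diagonal, $M'$ equals $H$. Therefore $\nm{M'}\le3\nm H$, and $\Delta=H-M'$ has norm at most $2\nm H$. The range of $M'$ lies in the span of the $e_{j_k}$ and the $u_k$, which gives $M'=VBV^\top$.

For the net, choose the indices $j_k$ in at most $2^P$ ways. Approximate each remaining column of $V$ within $\eta$ by a unit vector on the same index set, in at most $(3/\eta)^P$ ways in total. The supports are disjoint, so $V$ changes by at most $\eta$ in operator norm. Approximate $\Delta$ and $B$ within $\eta$, in at most $(C/\eta)^{P+4\bar K^2}$ ways by the volume bound. The resulting error is at most $C\eta$. Rescale $\eta$ and pick a point of the given subset from each ball that meets it.
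\end{proof}

\begin{lemma}\label{lem:net}
There are deterministic sets $\cN_{c,S}\subset\cH_{c,S}$, depending only on $(S,c_S)$, with at most $e^{Cr_0}$ elements, each satisfying $\nm H\le C$, such that w.h.p.
\[
\sup_{H\in\cH_{c,S}}\ell(H;W)\le\max_{H\in\cN_{c,S}}\ell(H;W)+CP\qquad\text{for all }c\in[\bar K]^P,\ S\subseteq[P].
\]
\end{lemma}

\begin{proof}
Let $Q(H)=\langle W^\top W-NI,H\rangle$. For $i\ge1$, take a $K^{-i}$-net $\mathcal M_i$ of the unit ball of $\cK_c$, of size at most $e^{CiL}$. There are at most $e^{C_0L}$ labelings. By \eqref{eq:signal}, \eqref{eq:noise} with $y$ of order $iL$, and a union bound, w.h.p.\ $|Q(H-H')|\le CiL\nm{H-H'}$ for all $c$, all $i$ and all $H,H'\in\mathcal M_i\cup\mathcal M_{i+1}\cup\{0\}$. Summing along successive approximations gives
\begin{equation}\label{eq:chain}
|Q(H)-Q(H')|\le CL\big(\nm{H-H'}+1/K\big)
\end{equation}
on the unit ball of every $\cK_c$. By homogeneity, $|Q(H)|\le CL\nm H$ on $\cK_c$.

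On $\cH_c$ we have $\|H\|\le2/\kappa$. The inequality
\begin{equation}\label{eq:log}
y-1-\log y\ge\frac{(y-1)^2}{2\max(1,y)},\qquad y>0,
\end{equation}
then gives $\psi(H)\ge a\|H\|_F^2$. With $z=\|H\|_F/\rho$, we obtain $\ell(H;W)\le CL(1+z)-aLz^2$. Thus $\ell(H;W)\le CL$ on $\cH_c$, and $\ell(H;W)<0=\ell(0;W)$ unless $\nm H\le C_1$, for a constant $C_1$.

Let $\eta=1/\log K$. Define $\cN_{c,S}$ as $1-\eta$ times an $\eta^2$-net of $\{H\in\cH_{c,S}:\nm H\le C_1\}$. Lemma~\ref{lem:cover} bounds its size. By concavity,
\[
\ell(H;W)\le\ell((1-\eta)H;W)+\eta\,\ell(H;W)\le\ell((1-\eta)H;W)+CP.
\]
On the convex set where $H\preceq(1-\eta)I$ and $\nm H\le C_1$, the gradient $\nabla\psi=\frac12H(I-H)^{-1}$ has Frobenius norm at most $C\rho/\eta$. Moving $(1-\eta)H$ to the nearest point of $\cN_{c,S}$ therefore changes $N\psi$ by at most $C\eta L=CP$. It changes $Q$ by at most $CP$, by \eqref{eq:chain}.
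\end{proof}

We write $\cN_c=\cN_{c,[P]}$.

\subsection{The erasure argument}

Let $\epsilon=(\log K)^{-8}$. For a labeling $c$, call a nonempty cell $E_k\cap G_l$ \emph{heavy} if $|E_k\cap G_l|\ge\epsilon|E_k|$, and call all other cells \emph{light}. Let $S(c)$ be the union of the heavy cells. Let $\hat\pi(c)=\prod_j(|E_{c_j}|/P)$, which is the maximum over $\pi$ of $\pi(c)=\prod_j\pi_{c_j}$. The first lemma shows that each feature in a heavy cell costs about $\log K$.

\begin{lemma}\label{lem:count}
(a) $\sum_{c\in[\bar K]^P}\hat\pi(c)K^{|S(c)|}\le e^{Cr_0}$. (b) As $c$ ranges over $[K]^P$, the pair $(S(c),c_{S(c)})$ takes at most $e^{Cr_0}$ values.
\end{lemma}

\begin{proof}
(a) Fix $S=S(c)$ and the table $n_{kl}=|E_k\cap G_l|$. There are at most $2^P\cdot2^{P+K\bar K}\le e^{CP}$ choices. For a heavy cell, $|E_k|/P\le C(\epsilon K)^{-1}n_{kl}/|G_l|$ by \eqref{eq:regular}. Hence
\[
\hat\pi(c)K^{|S|}\le(C/\epsilon)^P\prod_{j\in S}\frac{n_{c_jc_j^*}}{|G_{c_j^*}|}\prod_{j\notin S}\frac{\sum_ln_{c_jl}}{P}.
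\]
For a fixed table, each factor is a probability distribution in $c_j$. The sum of the products over $c$ is thus at most one.

(b) Choose the list of heavy pairs $(k,l)$ in at most $2^{K^2}$ ways. If $G_l$ contains $d_l$ heavy cells, then $\sum_ld_l\le K/\epsilon$. By the inequality of arithmetic and geometric means, at most $\prod_l(1+d_l)^{Cm}\le(1+1/\epsilon)^{CP}$ choices remain.
\end{proof}

The second lemma shows that the signal in the light cells can be erased.

\begin{lemma}\label{lem:erase}
W.h.p., $\ell(H;W)\le\ell(H;W_{S(c)})+CP$ for all $c\in[\bar K]^P$ and $H\in\cN_c$.
\end{lemma}

\begin{proof}
Let $S=S(c)$ and $\bar S=[P]\setminus S$. Then
\begin{equation}\label{eq:diff}
\ell(H;W)-\ell(H;W_S)=\tfrac12\langle(2Y_S+Y_{\bar S})^\top Y_{\bar S},H\rangle+\langle Y_{\bar S}H,Z\rangle.
\end{equation}
Work on $\mathcal A$, and write $H=\Delta+VBV^\top$ as in Lemma~\ref{lem:cover}. For the diagonal part, $\langle Y_S^\top Y_{\bar S},\Delta\rangle=0$, and \eqref{eq:scales} gives
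\[
|\langle Y_{\bar S}^\top Y_{\bar S},\Delta\rangle|+\|Y_{\bar S}\Delta\|_F^2\le CN\sum_j|\Delta_{jj}|s_j\le CN\rho\|s\|_2\le CL/\sqrt K.
\]
For any set $S'$ and any unit vector $v$ supported on $E_k$, the Cauchy--Schwarz inequality within each cell gives
\begin{equation}\label{eq:cell}
\|\Lambda_{S'}^\top v\|^2\le\max_lt(S'\cap E_k\cap G_l).
\end{equation}
A union of light cells, one from each class, has at most $\epsilon P$ elements. Therefore
\[
\|Y_{\bar S}V\|_F^2\le CN\|\Lambda_{\bar S}^\top V\|_F^2\le CN\sqrt{\epsilon P}\,\|s\|_2\le C\sqrt\epsilon\,NK\tau.
\]
For $Y\in\{Y_S,Y_{\bar S}\}$ and $B'\in\{B,B^2\}$, we have $\|YVB'\|_F^2\le CN\tau\min(K,\rho^2)$, since $Y$ has rank at most $K$ and $\|Y\|^2\le CN\tau$. It follows that
\[
|\langle YVB',Y_{\bar S}V\rangle|\le C\epsilon^{1/4}N\tau\min(K,\sqrt K\rho)\le CL/(\log K)^2.
\]
Thus the first term in \eqref{eq:diff} and $\|Y_{\bar S}H\|_F^2$ are both at most $CL/(\log K)^2$. Given $A$, the second term is centered normal with variance $\|Y_{\bar S}H\|_F^2$. Its maximum over the at most $e^{CL}$ pairs $(c,H)$ is w.h.p.\ at most $CL/\log K=CP$.
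\end{proof}

A class may contain several heavy cells, and we show next that this lowers the expected likelihood. Obtain $S^\circ(c)\subseteq S(c)$ by keeping, in each class that has a heavy cell, only one heavy cell with the largest weight $t$. Define the \emph{impurity}
\[
\iota(c)=t\big(S(c)\setminus S^\circ(c)\big)/(K\tau)\in[0,C].
\]

\begin{lemma}\label{lem:impure}
For $c\in[K]^P$ and $H\in\cH_c$, we have $\cD_{S(c)}(H)\ge a\,\iota(c)^3L-CL/\sqrt K$.
\end{lemma}

\begin{proof}
We may assume that $\iota=\iota(c)>0$ and $\cD_{S(c)}(H)\le L$. Obtain $S$ from $S(c)$ by deleting every community with $t(S(c)\cap G_l)<\iota\tau/2$. Then
\begin{equation}\label{eq:trim}
t(S)-\sum_k\max_lt(S\cap E_k\cap G_l)\ge\iota K\tau/2.
\end{equation}
Marginalization does not increase the divergence. We can therefore replace $H$ by $H^{(S)}$, and it suffices to bound $d=\cD_S(H)/N\le\rho^2$ from below.

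Let $(y_i,z_i)$ be orthonormal eigenpairs of $\Psi=\Sigma_S^{1/2}(I-H)\Sigma_S^{1/2}$, so that $2d=\sum_i(y_i-1-\log y_i)$. We have $\Sigma_S^{-1}\preceq I$. Since $I-H\preceq CI$, we also have $\Sigma_S^{-1}\preceq C\Psi^{-1}$. By \eqref{eq:log},
\[
\|(H_S-H)\Sigma_S^{1/2}\|_F^2=\|\Sigma_S^{-1/2}(\Psi-I)\|_F^2=\sum_i(y_i-1)^2z_i^\top\Sigma_S^{-1}z_i\le Cd.
\]
In particular, $\nm H\le C$. As $\Lambda_S\Lambda_S^\top\preceq C\theta\Sigma_S$, we also get $\|(H_S-H)\Lambda_S\|_F^2\le C\theta d$.

Write $H=\Delta+VBV^\top$ as in Lemma~\ref{lem:cover}, and let $\Pi=I-VV^\top$. Then $\Pi H=\Pi\Delta$. By \eqref{eq:scales},
\[
\|\Delta\Lambda_S\|_F^2\le\sum_j\Delta_{jj}^2s_j\le C\min\big(\rho\|s\|_2,\ \rho^2\max_js_j\big)\le C\theta\rho^2/\sqrt K.
\]
Hence $\|\Pi H_S\Lambda_S\|_F^2\le C\theta(d+\rho^2/\sqrt K)$.

Delete the zero columns of $\Lambda_S$, with the corresponding rows and columns of $\Omega_0$. Now $T=\Lambda_S^\top\Lambda_S\succeq(\iota\tau/2)I$. The Woodbury identity gives $H_S=\Lambda_S(\Omega_0^{-1}+T)^{-1}\Lambda_S^\top$, and so $\Lambda_S=H_S\Lambda_S(I+T^{-1}\Omega_0^{-1})$. The last factor has operator norm at most $C/(\iota\theta)$. Therefore
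\[
\|\Pi\Lambda_S\|_F^2\le\frac{C}{\iota^2\theta}\big(d+\rho^2/\sqrt K\big).
\]
On the other hand, \eqref{eq:cell}, \eqref{eq:trim} and the form of $V$ give
\[
\|\Pi\Lambda_S\|_F^2=t(S)-\|\Lambda_S^\top V\|_F^2\ge\iota K\tau/2-K\max_js_j\ge\big(\iota/2-C/\sqrt K\big)K\tau.
\]
Comparing the two bounds and using $K\tau\theta\ge\rho^2$ yields $\iota^3\le C(d/\rho^2+1/\sqrt K)$.
\end{proof}

The following bound combines these lemmas. Both main theorems rest on it.

\begin{lemma}\label{lem:key}
W.h.p.,
\begin{align}
\sum_{c\in[\bar K]^P}\hat\pi(c)\exp\{\hat\ell(c)-F(S(c))\}&\le e^{Cr},\label{eq:key1}\\
\sum_{c\in[K]^P}\hat\pi(c)\exp\{\hat\ell(c)-F(S(c))+a\,\iota(c)^3L\}&\le e^{Cr}.\label{eq:key2}
\end{align}
\end{lemma}

\begin{proof}
For $H\in\cN_c$ and $S=S(c)$, consider the two choices $H'=H_S$ and $H'=H^{(S)}$. In both cases,
\[
\E\exp\{\ell(H;W_S)-\ell(H';W_S)\}=1.
\]
For the first choice, this holds because $W_S$ has density $p_{H_S}$. For the second, the exponential is the $p_H$-conditional density of the columns outside $S$ given those in $S$, divided by the standard normal density. The latter is their true conditional density. By Markov's inequality and Lemma~\ref{lem:count}(a), for each choice we have w.h.p.
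\[
\sum_c\hat\pi(c)K^{|S(c)|}\sum_{H\in\cN_c}\exp\{\ell(H;W_{S(c)})-\ell(H';W_{S(c)})\}\le e^{Cr_0}.
\]
Lemmas~\ref{lem:net} and~\ref{lem:erase} give $\hat\ell(c)\le\max_{H\in\cN_c}\ell(H;W_{S(c)})+CP$. It remains to bound $\ell(H';W_S)$ from above.

For the first choice, \eqref{eq:lln} gives $\ell(H_S;W_S)\le N\cT(S)+Cr$, which proves \eqref{eq:key1}. For the second, let $c\in[K]^P$. By Lemma~\ref{lem:count}(b), there are at most $e^{Cr_0}$ distinct pairs $(S(c),\tilde H)$ with $\tilde H\in\cN_{c,S(c)}$. Lemma~\ref{lem:net}, \eqref{eq:lln} and Lemma~\ref{lem:impure} then give
\[
\ell(H^{(S)};W_S)\le\max_{\tilde H\in\cN_{c,S}}\ell(\tilde H;W_S)+CP\le N\cT(S)-a\,\iota(c)^3L+Cr.
\]
This proves \eqref{eq:key2}.
\end{proof}

The last lemma removes the common factor.

\begin{lemma}\label{lem:factor}
W.h.p., $\log p_H(X)\le J_0+\hat\ell(c)+CP$ for all $c\in[\bar K]^P$ and $H\in\cH_c$.
\end{lemma}

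\begin{proof}
This is immediate if $\beta=0$. Otherwise $N\le C_0P$, and w.h.p.\ $N/2\le\|\xi\|^2\le2N$ and $\|W\|^2\le C(N+P+N\tau)\le CP$.

Write $\Theta=I-H=D^{-1}-M$. Let $1-\chi$ be the largest eigenvalue of $D^{1/2}MD^{1/2}$, with unit eigenvector $v$, so that $0<\chi\le1$. Put $\Theta'=\Theta+(1-\chi)D^{-1/2}vv^\top D^{-1/2}$. Then $H'=I-\Theta'$ belongs to $\cH_c$, and $\det\Theta=\chi\det\Theta'$. Moreover, $y=b^\top\Theta b\ge a\chi\|b\|^2$ and $|\xi^\top W\Theta b|\le C\|\xi\|\|W\|\sqrt y$. Hence
\[
\tr(X\Theta X^\top)\ge\tr(W\Theta W^\top)+\tfrac12y\|\xi\|^2-C\|W\|^2\ge\tr(W\Theta'W^\top)+aN\chi\|b\|^2-CP.
\]
It follows that $\log p_H(X)\le\log p_{H'}(W)+\frac N2(\log\chi-a\chi\|b\|^2)+CP$. To conclude, observe that
\[
\log\chi-a\chi\|b\|^2+\log(1+\|b\|^2)\le\sup_{z\ge0}\{\log(1+z)-az\}\le C.\qedhere
\]
\end{proof}

\subsection{Proofs of the main statements}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
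Since $\log(P)/N\to0$ and $\max_js_j\to0$, we have $\max_j|v_j-1|\to0$ in probability. Thus w.h.p.\ the value $\sigma_j^2=1$ is feasible for every $j$, and every feasible $\Phi$ gives $p(X\mid c,\Phi)=p_H(X)$ for some $H\in\cH_c$.

\emph{Upper bound.} Jensen's inequality in $\alpha$ and Lemma~\ref{lem:factor} give
\[
J\le\E_{q_1}\log\frac{\pi(c)\,p(X\mid c,\Phi)}{q_1(c)}\le J_0+CP+\E_{q_1}\log\frac{\hat\pi(c)e^{\hat\ell(c)}}{q_1(c)}.
\]
For any positive weights $w$, we have $\E_{q_1}\log(w/q_1)\le\log\sum_cw(c)$. This is the usual way to transfer an exponential bound to a variational approximation; see \citet{zhang2020}. With \eqref{eq:key1}, it yields $J_{\bar K}\le J_0+F^*+Cr$. With \eqref{eq:key2}, it shows that all feasible points with at most $K$ labels satisfy
\begin{equation}\label{eq:Jupper}
J\le J_0+\E_{q_1}\big[F(S(c))-a\,\iota(c)^3L\big]+Cr.
\end{equation}

\emph{Lower bound.} Let $S=S_1\setminus G_K$. By \eqref{eq:lip}, $F(S)\ge F^*-CL/K$. Give the features in $S$ their true labels and all other features the label $K$. Let $q_1$ be the point mass at this labeling $c$. Take $\pi_K=1/2$ and $\pi_l=1/(2K-2)$ for $l<K$, so that
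\begin{equation}\label{eq:cost}
\textstyle\sum_jD_j=-\log\pi(c)\le|S|\log K+P.
\end{equation}
Take $\sigma_j=1$. If $\beta=0$, take $\Omega=\Omega_0$ and $\lambda_j=\lambda_j^*1(j\in S)$. If $\beta>0$, take $\lambda=\lambda^*$ and the positive definite matrix $\Omega=\Omega_0'+\beta\mathbf 1\mathbf 1^\top$, where $\Omega_0'$ is $\Omega_0$ with its last row and column set to zero. In both cases the working covariance is $\Sigma_S+bb^\top$. Let $q_2$ be the working conditional law of $\alpha$ given $X$ and $c$. Then $J=\log\pi(c)+\log p(X\mid c,\Phi)$.

If $\beta=0$, the last term equals $J_0+\ell(H_S;W)$. If $\beta>0$, it is at least $J_0+\ell(H_S;W)-CP$. To see this, use $\det(\Sigma_S+bb^\top)\le(1+\|b\|^2)\det\Sigma_S$, the bound $\|\xi\|^2\le CP$, and, for each row,
\[
(w+\xi_ib)^\top(\Sigma_S+bb^\top)^{-1}(w+\xi_ib)\le w^\top\Sigma_S^{-1}w+\xi_i^2.
\]
By \eqref{eq:lln}, this point has $J\ge J_0+F^*-Cr$.

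The two bounds and the monotonicity of $J_k$ prove the first claim. The slack in \eqref{eq:Khat} is of larger order than $r$ and is $o(L)$. Hence w.h.p.\ $\hat K\le K$ and $J_{\hat K}\ge J_K-o(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
In this proof $c^*$ is random. Since $X=W+\xi b^\top$ and $b$ does not depend on the labels, an estimator is a function of $W$ and independent randomness. It suffices to treat deterministic functions of $W$.

Let $p^c$ be the density of $W$ when the labels are $c$. It equals $p_H$ for some $H\in\cH_c$. The posterior probability of $c$ is therefore at most $\hat\pi(c)e^{\hat\ell(c)}/\mathcal Z$, where $\mathcal Z=\sum_c\pi^*(c)p^c(W)/p_0(W)$.

We first bound $\mathcal Z$ from below. For a deterministic set $S$, let $\bar p_S$ be the conditional density of $W$ given $c_S^*$. The matrix $H_S$ depends only on $c_S^*$, so $\E[p_{H_S}(W)/\bar p_S(W)]=1$. By Markov's inequality and a union bound, w.h.p.\ $\bar p_S(W)\ge e^{-P}p_{H_S}(W)$ for all $2^P$ sets, and in particular for the random set $S_1$. Keeping only the terms of $\mathcal Z$ that agree with $c^*$ on $S_1$, and using \eqref{eq:lln}, we get
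\[
\log\mathcal Z\ge\ell(H_{S_1};W)-|S_1|\log(C_0K)-P\ge F^*-Cr.
\]
Let $c$ be a draw from the posterior, independent of $c^*$ given $W$. By \eqref{eq:key1}, w.h.p.
\[
\E\big[\exp\{F^*-F(S(c))\}\,\big|\,W,c^*\big]\le e^{Cr}.
\]
Jensen's inequality and Proposition~\ref{prop:core} now give
\begin{equation}\label{eq:post}
\E|S(c)\setminus S_{1-\delta}|=o(P).
\end{equation}

We finish with the standard comparison of two posterior draws. Fix an estimator $\hat c$. For each $c'\in[K]^P$, regard $c'$ as the truth and compute its core at level $1-\delta$. Let $g_{c'}$ be an optimal relabeling of $\hat c$ outside this core, and let $O(c')$ be the set of features outside the core that it labels correctly. We must bound $\E|O(c^*)|$. Given $W$, the labelings $c$ and $c^*$ are independent and identically distributed, so
\[
\E|O(c)\cap O(c^*)|=\sum_j\E\big[\Prob(j\in O(c^*)\mid W)^2\big]\ge\big(\E|O(c^*)|\big)^2/P.
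\]
The set $O(c)\cap O(c^*)$ is disjoint from $S_{1-\delta}$ and is covered by the $K$ cells $E_{g_c(k)}\cap G_{g_{c^*}(k)}$, $k\in[K]$. Since $c$ has the same law as $c^*$, w.h.p.\ every light cell has at most $C\epsilon m$ elements. On that event,
\[
|O(c)\cap O(c^*)|\le|S(c)\setminus S_{1-\delta}|+C\epsilon P.
\]
With \eqref{eq:post}, this gives $\E|O(c^*)|=o(P)$, uniformly in $\hat c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:achieve}]
By Proposition~\ref{prop:value} and \eqref{eq:Jupper}, a near-maximizer satisfies
\[
\E_{q_1}[F^*-F(S(c))]=o_p(L),\qquad \E_{q_1}\iota(c)^3=o_p(1).
\]
By \eqref{eq:lip}, $\E_{q_1}[F^*-F(S^\circ(c))]=o_p(L)$. Proposition~\ref{prop:core} then gives $\E_{q_1}|S_{1+\delta}\setminus S^\circ(c)|=o_p(P)$. On $S^\circ(c)$, the true label $c_j^*$ is a function of $c_j$. Hence $\E_{q_1}\acc(c;S_{1+\delta})\ge|S_{1+\delta}|-o_p(P)$.

The distribution $q_1$ is a product, and there are at most $K^K$ maps $g$. By Hoeffding's maximal inequality, exchanging $\E_{q_1}$ with the maximum over $g$ costs at most $\sqrt{PK\log K}=o(P)$. So there is a single map $g$ for which
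\begin{equation}\label{eq:soft}
\sum_{j\in S_{1+\delta}}\big\{1-q_{1j}\big(g^{-1}(c_j^*)\big)\big\}=o_p(P).
\end{equation}
Fix a positive integer $n$. If $|g^{-1}(c_j^*)|\le n$ and the mode $\hat c_j$ lies outside $g^{-1}(c_j^*)$, then the $j$th summand is at least $1/(n+1)$. At most $K/n$ communities have more than $n$ preimages, and they contain at most $CP/n$ features. The number of errors in $S_{1+\delta}$ is therefore at most $(n+1)\,o_p(P)+CP/n$. Since $n$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:select}]
Let $\eta=1/\log\log K$. Compare the given point with the one constructed for Proposition~\ref{prop:value}, and use \eqref{eq:cost}. W.h.p.,
\[
J-\eta\textstyle\sum_jD_j\ge J_0+F^*-\eta|S_1|\log K-Cr.
\]
Since $J\le J_K\le J_0+F^*+Cr$ and $r/\eta=o(L)$, the point is a near-maximizer and $\sum_jD_j\le|S_1|\log K+o(L)$.

Take $g$ from \eqref{eq:soft}. All but at most $K/\log K$ communities $l$ have $\pi(g^{-1}(l))\le(\log K)/K$. For $j$ in such a community, the data processing inequality gives
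\[
D_j\ge q_{1j}\big(g^{-1}(l)\big)\log(K/\log K)-\log2.
\]
By \eqref{eq:soft}, $|S_{1+\delta}\setminus\hat S|=o_p(P)$ and $\sum_{j\in S_{1+\delta}}D_j\ge|S_{1+\delta}|\log K-o_p(L)$. The remaining $D_j$ thus sum to at most $|S_1\setminus S_{1+\delta}|\log K+o_p(L)$. Each element of $\hat S\setminus S_{1+\delta}$ contributes at least $\frac12\log K$ to this sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Here $c^*$ is again random. Let $w_j=s_j/s_0$. By Condition~\ref{c3} and Bernstein's inequality, for each fixed $z\ge0$,
\[
\frac{|G_l|}{m}\to1,\qquad \frac1m\sum_{j\in G_l}(w_j-z)_+\to\int(w-z)_+\,d\nu(w)
\]
in probability, uniformly in $l$. By monotonicity, the convergence is also uniform in $z$. The sum of the $n$ largest $w_j$ in $G_l$ is $\inf_{z\ge0}\{nz+\sum_{j\in G_l}(w_j-z)_+\}$, and similarly $\mu(u)=\inf_{z\ge0}\{uz+\int(w-z)_+d\nu\}$. This sum is therefore $m\{\mu(\min(1,n/m))+o_p(1)\}$, uniformly in $n$ and $l$.

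Since $\Omega_0=I$, we have $\cI(S)/L=K^{-1}\sum_lh_x(m^{-1}\sum_{j\in S\cap G_l}w_j)$. The functions $h_x$ are increasing and converge to $h_{x_0}$ uniformly on bounded sets. With $u_l(S)=\min(1,|S\cap G_l|/m)$, it follows that
\[
F(S)/L\le K^{-1}\textstyle\sum_lf(u_l(S))+o_p(1)
\]
uniformly in $S$. Equality holds up to $o_p(1)$ when $S$ consists of the strongest features of each community. Hence $F^*/L\to f(u^*)$ in probability. For $|\gamma-1|\le\delta$, the optimality of $S_\gamma$ gives $F(S_\gamma)\ge F^*-\delta L$. As $f$ is continuous with a unique maximizer, there is a function $\eta(\delta)$, tending to zero with $\delta$, such that
\begin{equation}\label{eq:spread}
K^{-1}\textstyle\sum_l|u_l(S_\gamma)-u^*|\le\eta(\delta)+o_p(1).
\end{equation}
In particular, $|S_\gamma|/P$ is within $\eta(\delta)+o_p(1)$ of $u^*$. The cores are nested, so Proposition~\ref{prop:select} gives (d) on letting $\delta\to0$. In the same way, Theorem~\ref{thm:converse} gives
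\begin{equation}\label{eq:lower}
\liminf\ \inf_{\hat c}\E\,\err(\hat c)\ge1-u^*.
\end{equation}

Now take a near-maximizer with $k\le K$ labels. We claim that $\err(\hat c)\le1-u^*+o_p(1)$. This is trivial if $u^*=0$, so let $u^*>0$. Let $g:[k]\to[K]$ attain $\acc(\hat c;S_{1+\delta})$, and let $\zeta$ be the proportion of communities outside its image. Every feature in these communities is mislabeled. By Theorem~\ref{thm:achieve} and \eqref{eq:spread}, $\zeta\le\eta(\delta)/u^*+o_p(1)$. Since $k\ge(1-\zeta)K$ and $\delta$ is arbitrary, this proves (c).

Because $k\le K$, at most $\zeta K$ communities have more than one preimage. On the labels mapped to the other communities, $g$ is one-to-one and extends to a permutation of $[K]$. This loses at most $C\zeta P$ features, so
\[
\err(\hat c)\le1-u^*+\eta(\delta)+C\zeta+o_p(1).
\]
Letting $\delta\to0$ proves the claim. Since the loss is bounded, the claim and \eqref{eq:lower} give (a) and (b).
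\end{proof}

\end{document}
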